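\documentclass[12pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{convention}[theorem]{Convention}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\R}{\mathbb{R}}

\title{Sliding and Ejecting in Metric Sensor Networks:\\
The Lifespan Cost of Two Links or Two Ranges per Sensor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much lifespan a sensor network loses, compared with the best routing under unrestricted power control, when each sensor has only two ways of sending a message. The $n$ sensors have equal batteries and lie anywhere in a metric space. Divisible traffic travels to one sink without aggregation, and a transmission over distance $r$ costs its sender $r^\alpha$, for a fixed $\alpha\ge1$. Forwarding probabilities may always depend on the traffic. We prove that
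(a) two links per sensor, one fixed at deployment and one chosen for the traffic, lose only a constant factor;
(b) two transmission ranges per sensor, both fixed at deployment, lose a factor $O(\log n)$ for every traffic;
(c) for $\alpha>1$, there are networks in $\R^3$ where the logarithm in (b) is unavoidable, and networks in $\R^3$ where any $O(n)$ links fixed at deployment lose a factor $n^{\Omega(1)}$.
In the plane, for $\alpha>1$, the bound in (b) is tight up to a factor $O(\log\log n)$.
\end{abstract}

\section{Introduction}

In \cite{ENR} and \cite{LNR}, a wireless sensor network is cut into slices around a sink. A slice holding a message tosses a biased coin, and either \emph{slides} the message to the next slice or \emph{ejects} it to the sink. Leone, Powell and Rolim \cite{LPR} compute the biases that maximize the lifespan, for any distribution of sensors and events over the slices. Their solution is optimal among strategies of this form. It was later shown in \cite{JLPR} that, in a slice model, such a strategy is optimal among all strategies when it balances the energy. The structures in which balanced flows are maximal are characterized in \cite{JLNR}, and regularly spaced networks are treated in \cite{GK}.

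These results suggest that two options per sensor are all that a network needs. However, the two options of \cite{LPR} can be the wrong ones. Take an even number $N$ of slices at distances $1,\dots,N$ from the sink, with quadratic costs. Give energy $N^2$ to the even slices and energy $1$ to the odd ones, and let only the farthest slice detect events. Sliding and ejecting delivers at most two messages, while jumping two slices at a time delivers $N^2/4$. Moreover, a general deployment has no slices at all. Its optimal routing is given by a linear program \cite{CT}, which may ask one sensor to use many receivers at many different powers.

We ask whether two well chosen options are enough in every deployment, and whether they can be chosen before the traffic is known, as they are in \cite{LPR}. We consider $n$ sensors with equal batteries in a metric space, one sink, divisible traffic without aggregation, and a cost $r^\alpha$ paid by the sender. A message may now be ejected to a sensor as well as to the sink. For fixed $\alpha>1$, the worst-case factor lost against unrestricted power control is the following.

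\begin{center}
\begin{tabular}{l|l|c}
fixed at deployment & chosen for the traffic & loss\\ \hline
one link per sensor & a second link, probabilities & $\Theta(1)$\\
two ranges per sensor & receivers within range, probabilities & $\Theta(\log n)$\\
two links per sensor & probabilities & $n^{\Theta(1)}$
\end{tabular}
\end{center}

The upper bounds are Theorems \ref{th:links} and \ref{th:ranges} and Remark \ref{rem:one}, and they also hold for $\alpha=1$. The lower bounds (Theorem \ref{th:lower}) hold in $\R^3$, even if ``two'' is replaced by any constant. With a single link or a single range, the loss can be arbitrarily close to $n$. We also find that, in the worst case, $\Theta(\log n)$ fixed ranges per sensor are necessary and sufficient for a constant loss.

The closest predecessor of the first line is a theorem of Donovan, Shepherd, Vetta and Wilfong \cite{DSVW}: two outgoing links per node suffice to keep the maximum throughput of a node within a factor $2$. There, a message costs the same on every link. With link-dependent costs and no geometry the statement fails, as is shown by a source with cheap links to many relays, each of which has only an expensive link to the sink. We know of no earlier bound like the first two lines for arbitrary deployments with power control. The third line contrasts with topology control, where $O(n)$ fixed links preserve the cost of every cheapest path up to a constant \cite{LWW}. Its proof adapts the construction by strings and set families that Assadi, Bernstein, Langley, Lau and Wang \cite{ABLLW} used against the sparsifiers of Konrad and Ros\'en \cite{KR}. What we add is a realization in space, where no link can be forbidden, and its application to ranges.

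Our algorithm is centralized, ignores interference, and has large constants. If three links chosen for the traffic are allowed, the loss is at most $1+2^\alpha$ (Lemma \ref{lem:three}). In the plane our lower bound for the last two lines is only $\Omega(\log n/\log\log n)$, and we leave open whether fixed links lose a polynomial factor there.

\section{Model}
\label{sec:model}

A \emph{network} is a finite metric space $(V\cup\{t\},d)$, where $V$ is a set of $n$ \emph{sensors} and $t$ is the \emph{sink}. We write $B(u,r)$ for the closed ball of radius $r$ around $u$. A \emph{traffic} is a function $g:V\to\R_{\ge0}$, giving the rate at which each sensor generates messages. We put $g(S)=\sum_{u\in S}g(u)$.

\begin{convention}
Every sensor has one unit of energy. Sending a message from $u$ to $v$ costs $d(u,v)^\alpha$ to $u$, where $\alpha\ge1$ is fixed.\footnote{The upper bounds also cover the cost $a+d^\alpha$ with $a\ge0$, since $(a+d^\alpha)^{1/\alpha}$, for distinct points, is again a metric.} Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on $\alpha$.
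\end{convention}

A \emph{flow} for $g$ is described by the following parameters.
\begin{itemize}
\item $f(u,v)\ge0$ is the rate on the \emph{link} from the sensor $u$ to the point $v\ne u$.
\item $F(u)=\sum_v f(u,v)$ is the throughput of $u$. It must satisfy
\begin{equation}\label{eq:cons}
F(u)-\sum_w f(w,u)=g(u).
\end{equation}
\item $E(u)=\sum_v f(u,v)\,d(u,v)^\alpha$ is the energy consumption of $u$.
\end{itemize}

\begin{definition}
The \emph{load} of a flow is $\max_u E(u)$, and its \emph{lifespan} is the inverse of its load. The least load of a flow for $g$ is $\OPT(g)$.
\end{definition}

This is the lifespan of \cite{LPR}, measured sensor by sensor. Cancelling a directed cycle adds no link and raises no consumption, so flows may be taken acyclic. An acyclic flow is a weighted sum of simple paths to $t$, with total weight $g(u)$ starting at $u$. It is realized in expectation if $u$ sends each message to $v$ with probability $f(u,v)/F(u)$. Conversely, weighted walks to $t$ with total weight $g(u)$ starting at each $u$ add up to a flow for $g$. A step from a point to itself is simply omitted.

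\begin{definition}
A \emph{link plan} gives each sensor a set of outgoing links, and forbids the others. A \emph{range plan} gives each sensor a finite set of positive numbers, its ranges. Under a range plan, $u$ may send to $v$ if it has a range $r\ge d(u,v)$, and it pays $r^\alpha$ for the least such $r$. The \emph{size} of a plan is its total number of links or ranges.
\end{definition}

\begin{definition}
Let $\OPT_P(g)$ be the least load of a flow for $g$ under the plan $P$, or $\infty$ if there is none. The \emph{loss} of $P$ is $\sup_{g\ne0}\OPT_P(g)/\OPT(g)$.
\end{definition}

Replacing each link by its length turns a link plan into a range plan that is at least as good. We shall use two simple estimates.

\begin{claim}\label{cl:basic}
Let $f$ be an acyclic flow of load $\lambda$, unrestricted or under a plan.
\begin{enumerate}
\item[(i)] For $u\in S\subseteq V$, let $c_S(u)$ be the least cost of a permitted transmission from $u$ to a point outside $S$, or $\infty$ if there is none. Then $g(S)\le\lambda\sum_{u\in S}1/c_S(u)$.
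\item[(ii)] If every simple path from $u$ to $t$ has a hop of length at least $\ell$ whose sender is in $X\subseteq V$, then $F(u)\ell^\alpha\le|X|\lambda$.
\end{enumerate}
\end{claim}
\begin{proof}
A rate of at least $g(S)$ leaves $S$, and $u$ contributes at most $\lambda/c_S(u)$ to it. This gives (i). For (ii), the paths through $u$ have total weight $F(u)$, and each costs the sensors of $X$ at least $\ell^\alpha$ per unit of weight.
\end{proof}

\begin{remark}\label{rem:one}
A minimum spanning tree, directed towards $t$, is a link plan of loss at most $n$. Indeed the tree link of $u$ is a shortest link leaving the subtree $S$ of $u$, it carries $g(S)$, and Claim \ref{cl:basic}(i) applies to an optimal flow.

One option per sensor cannot do better. Place the sensors in $[1,1+\varepsilon]$ and the sink at $0$. A traffic of rate $1$ at a single sensor has $\OPT\le\varepsilon^\alpha+(1+\varepsilon)^\alpha/n$. With one link per sensor it follows one path and has load at least $1$, even if the links are chosen for it. With one fixed range per sensor, some sensor must have range at least $1$, and we put the traffic there.
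\end{remark}

\section{The Algorithm}
\label{sec:algo}

The algorithm first groups sensors into \emph{teams} of $s$, where $s=3$ for links and $s=12$ for ranges. Messages slide along a team and each member has one way of ejecting them, so a team acts as one sensor with $s$ options. This stage does not look at the traffic.

For a point $u$, let $\rho(u)$ be the least $r$ such that $B(u,r)$ contains the sink or at least $s$ sensors. Then $\rho(t)=0$, $\rho$ is positive on $V$, and
\begin{equation}\label{eq:lip}
\rho(v)\le\rho(u)+d(u,v).
\end{equation}

\begin{enumerate}
\item Scan the points in order of nondecreasing $\rho$. A point $u$ becomes a \emph{centre} if no earlier centre lies in $B(u,2\rho(u))$, and then $z(u)=u$. Otherwise $z(u)$ is such an earlier centre. The first centre is $t$.
\item If the centre $z'$ precedes the centre $z$, then $d(z,z')>2\rho(z)\ge\rho(z)+\rho(z')$. So the balls $B(z,\rho(z))$ around the centres are disjoint. For $z\ne t$ the ball misses $t$, hence contains $s$ sensors. Choose $s$ of them as the \emph{core} of $z$. The core of $t$ is empty.
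\item The \emph{list} of a centre $z$ consists of its core, followed in scanning order by the sensors $u$ that are in no core and have $z(u)=z$. Each sensor is in exactly one list.
\item For $z\ne t$, cut the list into consecutive \emph{blocks} of $s$ sensors, the last block being possibly shorter. The blocks of size $s$ are the teams, and the last sensor of a team is its \emph{head}. A sensor $u$ slides to its predecessor $\sigma(u)$ in the list, except that the first sensor slides to the head of the core. The team $T(u)$ that \emph{serves} $u$ is the core if $u$ is in the core, and otherwise the block preceding that of $u$.
\item A sensor $u$ in the list of $t$ forms a block by itself, with $\sigma(u)=t$ and $T(u)=\{t\}$. We put $T(t)=\{t\}$ and call $t$ the head of $\{t\}$.
\end{enumerate}

The \emph{team network} has the teams as sensors and $\{t\}$ as sink. Its distances and traffic are
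\[
\hat d(T,T')=\diam(T\cup T')\quad(T\ne T'),\qquad \hat g(T)=\sum_{u:\,T(u)=T}g(u).
\]
The function $\hat d$ is a metric, since $\diam(T\cup T'')\le\diam(T\cup T')+\diam(T'\cup T'')$.

A plan for the team network with at most $s$ options per team is \emph{lifted} as follows. The options of a team go to distinct members. A link to $T'$ becomes a link to the head of $T'$, and a range keeps its value. In addition, every sensor $u$ gets the link to $\sigma(u)$, or the range $d(u,\sigma(u))$. Each sensor thus has at most two options.

\subsection{The two cases}

It remains to find a plan with three links, or twelve ranges, per team. Both procedures work in any network, so we describe them in the notation of Section \ref{sec:model}.

\subsubsection{First Case: Known Traffic}
\label{sec:known}

Take a vertex $f$ of the polytope of flows for $g$ with $E(u)\le\OPT(g)$ for all $u$. Consider the matrix with one column per link and two rows per sensor $u$: a \emph{conservation row} for the left side of (\ref{eq:cons}), and an \emph{energy row} for $E(u)$.

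The columns of the links used by $f$ are linearly independent, since otherwise $f$ could be perturbed in two opposite directions inside the polytope. These columns and some of the rows therefore form a nonsingular square matrix. A nonzero term of its determinant matches the used links to distinct rows. The link $(u,v)$ is matched to one of the two rows of $u$, or to the conservation row of $v$. In the last case we call it \emph{delegated}.

For each sensor $u$, let $w_1,\dots,w_p$ be the receivers of its delegated links, in order of nondecreasing distance from $u$. The messages that used $(u,w_i)$ now follow the \emph{chain} $u,w_1,\dots,w_i$. Links that are not delegated are kept.\footnote{Matching the support of a vertex to its constraints is in the manner of \cite{LST}. Replacing a star by a chain is a classical way of lowering degrees in a metric, see \cite{FKKRY}. The choice of centres by increasing radius is as in \cite{MP}.}

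\subsubsection{Second Case: Unknown Traffic}
\label{sec:unknown}

Here a sensor cannot keep all the ranges it may need, so nearby sensors share them. Fix a minimum spanning tree of $V\cup\{t\}$, and let $\beta(u)$ be the length of the longest edge on the tree path from $u$ to $t$. The \emph{class} of a length $\ell$ is the integer $j$ with $2^{j-1}<\ell\le2^j$. Let $J(u)$ be the set of classes of those distances $d(u,v)$, $v\in V\cup\{t\}$, that satisfy
\[
\beta(u)/n<d(u,v)\le n\beta(u).
\]
Then $|J(u)|\le L:=\lfloor2\log_2n\rfloor+2$.

\begin{enumerate}
\item For each $j$, let $U_j=\{u:j\in J(u)\}$. Choose a maximal set $Y_j\subseteq U_j$ with mutual distances greater than $2^{j-2}$. Attach each $u\in U_j$ to some $y\in Y_j$ with $d(u,y)\le2^{j-2}$.
\item Split the sensors attached to $y$ into \emph{groups} of size $L$ and at most one smaller group. These groups have the \emph{label} $(y,j)$.
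\item For each group of label $(y,j)$, choose a sensor of $B(y,2^{j-2})$ as its \emph{station}, so that no sensor is the station of more than $11$ groups. Lemma \ref{lem:stations} shows that this bipartite assignment exists.
\item Give each sensor $u$ the range $\beta(u)/n$. Give the station of each group of label $(y,j)$ the range $2^{j+1}$.
\end{enumerate}
Each sensor has at most twelve ranges, and the traffic has not been used.

\section{Analysis}

We first show that teams cost only a constant factor. We then analyse the two cases, and end with the lower bounds.

\subsection{Upper bounds}

\begin{lemma}[Teams are close]\label{lem:close}
Every point $u$ satisfies $\diam(T(u)\cup\{u\})\le4\rho(u)$. By sliding, a message generated at a sensor $u$ reaches the head of $T(u)$ in hops of length at most $4\rho(u)$, sent by distinct sensors of the block of $u$.
\end{lemma}
\begin{proof}
This is clear for $t$ and for the list of $t$, where $d(u,t)\le2\rho(u)$. Let $u$ be in the list of $z\ne t$. It suffices to show that $B(z,2\rho(u))$ contains $u$, the core, and every sensor preceding $u$ in the list.

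Suppose $u$ is not in the core. Then $\rho(z)\le\rho(u)$, which deals with the core. Every other sensor $w$ up to and including $u$ has $d(w,z)\le2\rho(w)\le2\rho(u)$.

Suppose $u$ is in the core. We need $\rho(z)\le2\rho(u)$, and may assume $\rho(u)<\rho(z)$. Then the centre $z(u)$ precedes $z$, so
\[
2\rho(z)<d(z,z(u))\le d(z,u)+d(u,z(u))\le\rho(z)+2\rho(u).\qedhere
\]
\end{proof}

\begin{lemma}[From $s$ options to two]\label{lem:lift}
Suppose a plan for the team network has at most $s$ options per team and routes $\hat g$ with load at most $\mu\,\OPT(\hat g)$, where $\mu\ge1$. Then the lifted plan routes $g$ with load at most $5\cdot13^\alpha s^{\alpha+2}\mu\,\OPT(g)$.
\end{lemma}
\begin{proof}
Let $f$ be an acyclic flow for $g$ of load $\lambda=\OPT(g)$. The set $X$ of points at distance less than $\rho(u)$ from a sensor $u$ consists of fewer than $s$ sensors. A simple path from $u$ to $t$ leaves $X$ within $s$ hops, so one of its hops sent from $X$ has length at least $\rho(u)/s$. By Claim \ref{cl:basic}(ii),
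\begin{equation}\label{eq:through}
g(u)\rho(u)^\alpha\le F(u)\rho(u)^\alpha\le s^{\alpha+1}\lambda.
\end{equation}

Replace each point $u$ on each path of $f$ by $T(u)$, and stop at the first visit to $\{t\}$. This gives a flow for $\hat g$. By Lemma \ref{lem:close} and (\ref{eq:lip}), a hop $(u,v)$ becomes a hop of length at most
\[
4\rho(u)+d(u,v)+4\rho(v)\le8\rho(u)+5d(u,v)\le13\max\{\rho(u),d(u,v)\}.
\]
A team serves at most $2s$ sensors. With (\ref{eq:through}) we get
\begin{equation}\label{eq:team}
\OPT(\hat g)\le2s\cdot13^\alpha(s^{\alpha+1}+1)\lambda\le4\cdot13^\alpha s^{\alpha+2}\lambda.
\end{equation}

We now route $g$ under the lifted plan in two phases. First, a message generated at $u$ slides to the head of $T(u)$. A sensor takes part in this for at most $s$ sensors $u$. By Lemma \ref{lem:close} and (\ref{eq:through}), it spends at most $4^\alpha s^{\alpha+2}\lambda$.

Second, the messages follow the given flow of the team network. To go from $T$ to $T'$, a message slides inside $T$ from the head to the member holding the required option. That member ejects it to the head of $T'$, which is at distance at most $\hat d(T,T')$, so the transmission is permitted. The slides have length at most $\diam(T)\le\hat d(T,T')$. Each member thus sends the message at most once, and pays no more than $T$ pays in the team network. So no sensor spends more than $\mu\,\OPT(\hat g)$ in this phase. Adding the two phases and using (\ref{eq:team}) gives the bound.
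\end{proof}

\begin{lemma}[Three links]\label{lem:three}
The flow of Section \ref{sec:known} uses at most three links per sensor and has load at most $(1+2^\alpha)\OPT(g)$.
\end{lemma}
\begin{proof}
A sensor $x$ uses the first link of its own chain and the link matched to its energy row, when these exist. Its conservation row accounts for at most one more link. Either this row is matched to a link leaving $x$, and $x$ relays in no chain. Or it is matched to a link entering $x$, and $x$ lies in one chain, where it has at most one successor. Or it is unmatched.

The messages that $x$ sent under $f$ cost it no more than before, because its chain starts with the nearest receiver. If $x=w_l$ lies in the chain of $u$, then for $i>l$ we have
\[
d(w_l,w_{l+1})\le d(u,w_l)+d(u,w_{l+1})\le2d(u,w_i).
\]
Relaying therefore costs $x$ at most $\sum_{i>l}f(u,w_i)(2d(u,w_i))^\alpha\le2^\alpha\OPT(g)$.
\end{proof}

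The second case needs three lemmas. The first explains why only $O(\log n)$ classes matter to a sensor, however widely the distances vary.

\begin{lemma}[Few scales]\label{lem:window}
Every traffic $g$ has a flow of load at most $2\,\OPT(g)$ in which each sensor $u$ uses only links of length at most $n\beta(u)$, and satisfies $F(u)(\beta(u)/n)^\alpha\le2\,\OPT(g)$.
\end{lemma}
\begin{proof}
Start from an acyclic flow of load $\lambda=\OPT(g)$. Cut each path just before its first hop $(u,v)$ with $d(u,v)>n\beta(u)$, if it has one, and continue from $u$ along the spanning tree. The weight diverted at $u$ is at most $\lambda/(n\beta(u))^\alpha$, and it travels in hops of length at most $\beta(u)$. It therefore costs each sensor at most $\lambda/n^\alpha\le\lambda/n$. Summing over $u$, the new load is at most $2\lambda$. The tree link of a sensor $w$ has length at most $\beta(w)$, so no overlong hop remains.

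Now cancel cycles. An edge of a minimum spanning tree is a shortest edge across the cut it defines. Hence every path from $u$ to $t$ has a hop of length at least $\beta(u)$. Claim \ref{cl:basic}(ii) with $X=V$ gives $F(u)\beta(u)^\alpha\le2n\lambda\le2n^\alpha\lambda$.
\end{proof}

\begin{lemma}[Enough stations]\label{lem:stations}
The stations in Section \ref{sec:unknown} can be chosen as required.
\end{lemma}
\begin{proof}
Let $\mathcal G$ be a collection of groups, and let $X$ be the set of sensors eligible as station for at least one of them. By Hall's theorem, applied to $11$ copies of each sensor, it suffices to prove $|\mathcal G|\le11|X|$.

The members of a group are eligible for it, and a sensor is a member of at most $L$ groups. So $\mathcal G$ has at most $|X|$ groups of size $L$.

The smaller groups of $\mathcal G$ have distinct labels $(y,j)$ with $y\in X$. For each $y$, discard the two such labels with largest $j$, or all of them if there are fewer. At most $2|X|$ labels are discarded. If $(y,j)$ remains, then $\mathcal G$ has a label $(y,j')$ with $j'\ge j+2$, so $B(y,2^j)\subseteq X\cup\{t\}$. Since $j\in J(y)$, there is a \emph{witness} $v\in X\cup\{t\}$ with $2^{j-1}<d(y,v)\le2^j$.

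Let $m_j$ be the number of remaining labels of class $j$. Let $p_j$ be the least number of parts in a partition of $X\cup\{t\}$ into sets of diameter at most $2^j$. In a partition attaining $p_{j-2}$, the $m_j$ points $y$ lie in distinct parts, and no such $y$ shares a part with its witness. Join the part of each $y$ to the part of its witness. The resulting graph has at least $m_j$ non-isolated vertices. These can be partitioned into stars with at least two vertices, by taking a minimal edge cover. Merging the parts of a star gives a set of diameter at most $3\cdot2^{j-2}+2\cdot2^j<2^{j+2}$. Hence
\[
p_{j+2}\le p_{j-2}-m_j/2.
\]
The sequence $p_j$ is nonincreasing, with values between $1$ and $|X|+1$. So $\sum_j(p_{j-2}-p_{j+2})\le4|X|$, and $\sum_jm_j\le8|X|$. Altogether $|\mathcal G|\le(1+2+8)|X|$.
\end{proof}

\begin{lemma}[Twelve ranges]\label{lem:twelve}
The plan of Section \ref{sec:unknown} has loss at most $2+22\cdot4^\alpha L$.
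\end{lemma}
\begin{proof}
We simulate each hop $(u,v)$ of the flow of Lemma \ref{lem:window}. If $d(u,v)\le\beta(u)/n$, then $u$ makes the hop itself. Otherwise the class $j$ of $d(u,v)$ is in $J(u)$. Let $j_1<\dots<j_q=j$ be the elements of $J(u)$ up to $j$, and let $a_i$ be the station of the group of $u$ in class $j_i$. We use the walk
\[
u,\ a_1,\ \dots,\ a_q,\ v.
\]

By construction $d(u,a_i)\le2^{j_i-1}<n\beta(u)$. So either $d(u,a_i)\le\beta(u)/n$, or the class of $d(u,a_i)$ is an element of $J(u)$ smaller than $j_i$. For $i=1$ only the first alternative is possible, and $u$ reaches $a_1$ with its range $\beta(u)/n$. For $i>1$, both alternatives give $d(u,a_i)\le2^{j_{i-1}}$. Also $d(u,v)\le2^{j_q}$. Thus the hop leaving $a_i$ has length at most $2^{j_i-1}+2^{j_i}$, which is within the range $2^{j_i+1}$ of $a_i$.

The first hops of these walks cost $u$ at most $F(u)(\beta(u)/n)^\alpha\le2\,\OPT(g)$ in total, including the short hops it makes itself. The hop leaving $a_i$ costs at most $2^{(j_i+1)\alpha}\le(4d(u,v))^\alpha$. So the station of a group spends at most $4^\alpha E(u)\le2\cdot4^\alpha\OPT(g)$ for each member $u$. A sensor is the station of at most $11$ groups, each with at most $L$ members.
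\end{proof}

\begin{theorem}\label{th:links}
Let $\alpha\ge1$. In every metric network with equal batteries, each sensor $u$ can be given a receiver $\sigma(u)$, independent of the traffic, with the following property. For every traffic $g$, there is a flow of load $O(\OPT(g))$ in which each sensor $u$ sends only to $\sigma(u)$ and to at most one other point.
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:three} to the team network, and then Lemma \ref{lem:lift} with $s=3$ and $\mu=1+2^\alpha$.
\end{proof}

After cycles are cancelled, this flow is a strategy of the same kind as in \cite{LPR}: each sensor tosses one biased coin per message, and slides or ejects accordingly.

\begin{theorem}\label{th:ranges}
Let $\alpha\ge1$. Every metric network of $n\ge2$ sensors with equal batteries has a range plan with at most two ranges per sensor and loss $O(\log n)$. It also has a range plan with $O(\log n)$ ranges per sensor and loss $O(1)$.
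\end{theorem}
\begin{proof}
For the first plan, apply Lemma \ref{lem:twelve} to the team network, which has at most $n$ sensors, and then Lemma \ref{lem:lift} with $s=12$. Neither the teams nor their ranges depend on the traffic. For the second, give $u$ the ranges $\beta(u)/n$ and $2^j$ for $j\in J(u)$. The flow of Lemma \ref{lem:window} then has load at most $(2+2^{\alpha+1})\OPT(g)$.
\end{proof}

\subsection{Lower bounds}

\begin{convention}
In this subsection $\alpha>1$, $k\ge1$, and $\zeta=\sum_{l\ge1}l^{-\alpha}$. The letter $C$ denotes a sufficiently large constant depending only on $\alpha$.
\end{convention}

The hard networks are made of \emph{clusters} and \emph{wires}. A cluster of $m$ sensors can send about $m$ messages over a unit distance. A wire with $m^{1/\alpha}$ sensors per unit of length carries about $m$ messages along itself, but it has too few sensors to pass many of them to another wire. Each cluster is placed near $K$ wires, and the traffic decides which one it needs.

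\begin{lemma}[Networks in space]\label{lem:space}
Let $K\ge2$, let $1\le r_1<\dots<r_K$ be integers, let $R=Kr_K$, and let $n\ge R^C$. There is a network of $n$ sensors in $\R^3$ in which every link plan of size at most $kn$ has loss at least $K/(10\cdot2^\alpha k)$. If $r_i=2^i$ for all $i$, the same holds for range plans.
\end{lemma}
\begin{proof}
\emph{The pattern.} Let $D$ be the least integer with
\begin{equation}\label{eq:D}
D\ge64\ln K\qquad\text{and}\qquad2^{D/8}\ge\zeta K^2R^\alpha.
\end{equation}
Put $N=2^D$, so that $N=R^{O(1)}$. There are sets $A_1,\dots,A_K\subseteq\{1,\dots,D\}$ with $|A_j\setminus A_i|\ge D/8$ for all $i\ne j$. Indeed, for uniformly random sets, Hoeffding's inequality shows that each of the $K(K-1)$ conditions fails with probability at most $e^{-D/32}\le K^{-2}$.

There is one cluster for each string $x\in\{0,1\}^D$, and one wire of \emph{type} $i$ for each string in $\{0,1\}^{A_i}$. For each $i$, the cluster $x$ \emph{touches} the wire of type $i$ named by the restriction of $x$ to $A_i$. A \emph{$j$-test} is a set $I$ of clusters obtained by fixing all coordinates outside $A_j$. For each $j$, the $j$-tests partition the clusters. The clusters of a $j$-test $I$ touch distinct wires of type $j$. For $i\ne j$, the number of wires of type $i$ that they touch is only
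\begin{equation}\label{eq:contract}
2^{|A_j\cap A_i|}\le2^{-D/8}|I|.
\end{equation}

\emph{The geometry.} Put $m=\lfloor n/(2N)\rfloor$ and $M=\lfloor m^{1/\alpha}\rfloor$. Then $n\le4Nm$ and $M^\alpha\le m\le(2M)^\alpha$. Number the clusters $x=1,\dots,N$ and the wires $w=1,\dots,W$, where $W\le KN$. The sink is the origin.
\begin{itemize}
\item Cluster $x$ consists of $m$ sensors on the segment from $(3Rx-1,0,R)$ to $(3Rx,0,R)$.
\item Wire $w$, of type $i$, has the \emph{trunk} $\{(a,w,0):0<a\le4RN\}$. For each cluster $x$ touching it, it has a \emph{branch}. This runs from the \emph{tip} $(3Rx+r_i,0,R)$ to $(3Rx+r_i,w,R)$, and then down to $(3Rx+r_i,w,0)$. There is a sensor at each point of the wire whose coordinates are multiples of $1/M$.
\item The \emph{collector} $\{(0,b,0):0<b\le W\}$ has a sensor at each multiple of $1/(NM)$.
\end{itemize}
The wires and the collector hold at most $R^{O(1)}m^{1/\alpha}$ sensors. Since $\alpha>1$ and $n\ge R^C$, this is at most $m/(KR^\alpha)$. So at most $n$ sensors have been used. Place the others at distance at least $R$ from everything above.

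Different branches have different first coordinates. The wires are therefore disjoint and run along the integer grid, and any two are at distance at least $1$. A sensor of cluster $x$ is at distance at least $r_i$ from the branch of type $i$ of $x$, and at most $2r_i$ from its tip. It is at distance at least $R$ from all points outside this cluster and its $K$ branches.

\emph{The traffics.} For a $j$-test $I$, let each sensor in the clusters of $I$ generate at rate $r_j^{-\alpha}$. The total rate is $G=m|I|r_j^{-\alpha}$. Send these messages to the tips of type $j$, and then from sensor to neighbouring sensor along the wires and the collector. A wire carries at most $m$, and the collector at most $Nm$. Hence $\OPT\le2^\alpha$.

\emph{The cuts.} Fix a plan of size at most $kn$. Let $S=S(j,I)$ consist of the clusters of $I$ and the wires of type other than $j$ that they touch. A wire sensor of $S$ with first coordinate $a$ is at distance at least $\min\{1,a\}$ from the complement of $S$. In each wire, the sensors with $a<1$ lie on the trunk, at $a=1/M,2/M,\dots$ By (\ref{eq:contract}) and (\ref{eq:D}), the wire sensors contribute to $\sum_{u\in S}1/c_S(u)$ at most
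\begin{equation}\label{eq:wires}
\frac m{KR^\alpha}+K2^{-D/8}|I|\,\zeta M^\alpha\le\frac{2m|I|}{KR^\alpha}\le\frac{2G}K.
\end{equation}

For a cluster sensor $u$, put $\theta_j(u)=r_j^\alpha/c_S(u)$, where $S=S(j,I)$ and $I$ is the $j$-test containing its cluster. If $u$ has $k_u$ options, we claim that
\begin{equation}\label{eq:theta}
\sum_{j=1}^K\theta_j(u)\le2k_u.
\end{equation}
This is trivial for $k_u=0$. All points outside $S$ are at distance at least $r_j$ from $u$, so $\theta_j(u)\le1$. Under a link plan, $\theta_j(u)\le(r_j/R)^\alpha\le1/K$ unless a link of $u$ ends on the branch of type $j$ of its cluster. The sum is then at most $k_u+1$. Under a range plan with $r_j=2^j$,
\begin{equation}\label{eq:rangesum}
\theta_j(u)\le\sum_{r\ge2^j}(2^j/r)^\alpha,
\end{equation}
where $r$ runs over the ranges of $u$. When we sum over $j$, each range contributes a geometric series of sum at most $2$. This proves (\ref{eq:theta}).

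Summing (\ref{eq:theta}) over the $Nm$ cluster sensors gives at most $2kn\le8kNm$. So there are $j$ and a $j$-test $I$ on whose sensors the mean of $\theta_j$ is at most $8k/K$. For this test, the cluster sensors contribute at most $8kG/K$ to $\sum_{u\in S}1/c_S(u)$. By (\ref{eq:wires}) and Claim \ref{cl:basic}(i), any flow of load $\lambda$ for its traffic under the plan satisfies $G\le\lambda(8k+2)G/K$. Hence $\lambda\ge K/(10k)$.
\end{proof}

This pattern uses the third dimension to keep wires apart. In the plane we use parallel wires of rapidly growing capacity instead.

\begin{lemma}[Networks in the plane]\label{lem:plane}
Let $K\ge2$ and $n\ge K^{CK}$. There is a network of $n$ sensors in $\R^2$ in which every range plan of size at most $kn$ has loss at least $K/(20\cdot2^\alpha k)$.
\end{lemma}
\begin{proof}
Put $Q=\lceil2\zeta K\rceil$, $R=2^K$ and $N=\lceil(2Q)^{\alpha K}\rceil$. Define $m$ and $M$ from $n$ and $N$ as before. The sink is the origin.
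\begin{itemize}
\item Cluster $x=1,\dots,N$ has $m$ sensors on the segment from $(3Rx-1,0)$ to $(3Rx,0)$.
\item Wire $i=1,\dots,K$ is $\{(a,2^i):0<a\le3RN\}$, with a sensor wherever $a$ is a multiple of $1/(MQ^i)$.
\item The collector $\{(0,b):0<b\le R\}$ has a sensor at each multiple of $1/(MQ^K)$.
\end{itemize}
The wires and the collector hold at most $K^{O(K)}m^{1/\alpha}\le m/K$ sensors. Place the unused sensors at distance at least $R$ from the rest.

Fix a plan, and now let $\theta_j(u)$ denote the right side of (\ref{eq:rangesum}). It satisfies (\ref{eq:theta}), so for some $j$ its mean over all cluster sensors is at most $8k/K$. The same bound holds over the set $I$ of the $\lceil(2Q)^{\alpha j}\rceil$ clusters with least total $\theta_j$. Let each sensor of these clusters generate at rate $2^{-\alpha j}$. The total rate $G$ lies between $mQ^{\alpha j}$ and $2mQ^{\alpha j}$. Sending the messages of cluster $x$ to $(3Rx,2^j)$, and then along wire $j$ and the collector, shows that $\OPT\le2^{\alpha+1}$.

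Let $S$ consist of the clusters of $I$ and the wires $i<j$. A cluster sensor $u\in S$ is at distance at least $2^j$ from the complement, so $1/c_S(u)\le2^{-\alpha j}\theta_j(u)$. These terms add up to at most $8kG/K$. A wire sensor of $S$ is at distance at least $\min\{1,a\}$ from the complement, so the wires contribute at most
\[
\frac mK+\zeta\sum_{i<j}(MQ^i)^\alpha\le\frac mK+2\zeta mQ^{\alpha(j-1)}\le\frac{2G}K.
\]
By Claim \ref{cl:basic}(i), the load under the plan is at least $K/(10k)$.
\end{proof}

\begin{theorem}\label{th:lower}
Let $\alpha>1$. There is $\gamma>0$, depending only on $\alpha$, such that for every sufficiently large $n$ there are three networks of $n$ sensors with equal batteries satisfying the following for all $k\ge1$.
\begin{enumerate}
\item[(a)] In the first, which lies in $\R^3$, every range plan of size at most $kn$ has loss at least $\gamma\log n/k$.
\item[(b)] In the second, which lies in $\R^3$, every link plan of size at most $kn$ has loss at least $n^\gamma/k$.
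\item[(c)] In the third, which lies in $\R^2$, every range plan or link plan of size at most $kn$ has loss at least $\gamma\log n/(k\log\log n)$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), use Lemma \ref{lem:space} with $r_i=2^i$ and $K=\lfloor(\log_4n)/C\rfloor$, noting that $R\le4^K$. For (b), use it with $r_i=i$ and $K=\lfloor n^{1/(2C)}\rfloor$, so that $R=K^2$. For (c), use Lemma \ref{lem:plane} with the largest $K$ such that $K^{CK}\le n$, which is $\Theta(\log n/\log\log n)$. A link plan is no better than the range plan formed by its lengths.
\end{proof}

Part (a) shows that, for $\alpha>1$, both statements of Theorem \ref{th:ranges} are optimal up to constant factors. Part (b) shows that the second receiver in Theorem \ref{th:links} must depend on the traffic.

\begin{thebibliography}{99}
\bibitem{ABLLW} S. Assadi, A. Bernstein, Z. Langley, L. C. Lau and R. Wang, {\em Streaming and Communication Complexity of Load-Balancing via Matching Contractors}, arXiv:2410.16094, 2024.
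\bibitem{CT} J.-H. Chang and L. Tassiulas, {\em Maximum Lifetime Routing in Wireless Sensor Networks}, IEEE/ACM Transactions on Networking 12(4), 2004.
\bibitem{DSVW} P. Donovan, F. B. Shepherd, A. Vetta and G. Wilfong, {\em Degree-Constrained Network Flows}, in Proc. STOC, 2007.
\bibitem{ENR} C. Efthymiou, S. Nikoletseas and J. Rolim, {\em Energy Balanced Data Propagation in Wireless Sensor Networks}, Wireless Networks 12(6), 2006.
\bibitem{FKKRY} S. Fekete, S. Khuller, M. Klemmstein, B. Raghavachari and N. Young, {\em A Network-Flow Technique for Finding Low-Weight Bounded-Degree Spanning Trees}, Journal of Algorithms 24(2), 1997.
\bibitem{GK} A. Giridhar and P. R. Kumar, {\em Maximizing the Functional Lifetime of Sensor Networks}, in Proc. IPSN, 2005.
\bibitem{JLNR} A. Jarry, P. Leone, S. Nikoletseas and J. Rolim, {\em Optimal Data Gathering Paths and Energy Balance Mechanisms in Wireless Networks}, Ad Hoc Networks 9(6), pp.~1036--1048, 2011.
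\bibitem{JLPR} A. Jarry, P. Leone, O. Powell and J. Rolim, {\em An Optimal Data Propagation Algorithm for Maximizing the Lifespan of Sensor Networks}, in Proc. DCOSS, 2006.
\bibitem{KR} C. Konrad and A. Ros\'en, {\em Approximating Semi-Matchings in Streaming and in Two-Party Communication}, in Proc. ICALP, 2013.
\bibitem{LST} J. K. Lenstra, D. Shmoys and \'E. Tardos, {\em Approximation Algorithms for Scheduling Unrelated Parallel Machines}, Mathematical Programming 46, 1990.
\bibitem{LNR} P. Leone, S. Nikoletseas and J. Rolim, {\em An Adaptive Blind Algorithm for Energy Balanced Data Propagation in Wireless Sensor Networks}, in Proc. DCOSS, 2005.
\bibitem{LPR} P. Leone, O. Powell and J. Rolim, {\em Energy Optimal Data Propagation in Wireless Sensor Networks}, arXiv:cs/0508052, 2005. Journal version in Journal of Parallel and Distributed Computing 67(3), pp.~302--317, 2007.
\bibitem{LWW} X.-Y. Li, P.-J. Wan and Y. Wang, {\em Power Efficient and Sparse Spanner for Wireless Ad Hoc Networks}, in Proc. ICCCN, 2001.
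\bibitem{MP} R. Mettu and C. G. Plaxton, {\em The Online Median Problem}, SIAM Journal on Computing 32(3), 2003.
\end{thebibliography}

\appendix
\section{Pseudocode of the Algorithm}

\begin{verbatim}
TEAMS(network, s)
    compute rho; choose the centres, cores and lists
    cut the lists into blocks; set sigma(u) and T(u)
    return the team network

TWO-LINKS(network, g)
    H <- TEAMS(network, 3)                  // does not use g
    move the traffic of each sensor u to T(u)
    f <- a vertex of the polytope of optimal flows in H
    match the links of f to distinct rows
    replace the delegated links of each team by a chain
    lift the links and the flow; cancel cycles
    return two receivers and a sliding probability per sensor

TWO-RANGES(network)
    H <- TEAMS(network, 12)
    in H, compute beta, the sets J, and the groups
    choose stations, with at most 11 groups per team
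    give the ranges of each team to distinct members
    give each sensor u the range d(u, sigma(u))
    return the ranges
\end{verbatim}

\end{document}
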